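# A Hybrid Loss Can Beat Both of Its Parts: Margin Bounds on the Excess Error in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one tractable convex loss can combine the Bayes optimality of a Conditional Random Field (CRF) with the margin bound of a Support Vector Machine (SVM). The loss is the maximum of the log loss and a hinge loss. If the labels follow a CRF with normalised margin $\gamma$, its error after $m$ examples exceeds the Bayes error by $O(\ln m/(\gamma\sqrt m))$. This holds for any noise level, dimension, parameter norm and number of labels $k$, and is minimax optimal up to the logarithm. Neither classical loss has such a bound. Even with a constant margin and an arbitrarily small constant noise level, the regularised log loss can need order $(\ln k/\ln\ln k)^2$ examples, which is nearly tight, and the SVM hinge loss can fail at every large sample size. Finally, we determine exactly which convex combinations of these two losses escape both failures: those whose hinge weight is positive and at most the probability of the best label.

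## 1 Introduction

The two standard ways of training a structured predictor come with different promises. A CRF [1], fitted with the log loss, reaches the Bayes error when its model is right. A structured SVM [2], [3] has guarantees governed by a normalised margin, with little dependence on the number of labels $k$.

Each promise has a gap. With features of norm at most one, a CRF with parameter $w$ gives no label a probability above $e^{2\|w\|}/k$. A CRF that is ever confident therefore has $\|w\|$ of order at least $\ln k$. The usual dimension-free bound on its excess log loss, of order $\|w\|/\sqrt m$, then says nothing until the sample size $m$ is of order $\ln^2k$, which for sequences is the square of their length. Margin bounds avoid this, but they compare the error with a margin loss rather than with the Bayes error.

Shi, Reid, Caetano, van den Hengel and Wang [4] proposed mixing the two losses to obtain both advantages. They proved a pointwise consistency condition. On experimental grounds they also argued that the mixture uses data more efficiently than the log loss when one label is dominant. Its behaviour on parametric models, and for costs such as the Hamming distance, was left open.

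We prove that hybrid losses do obtain both advantages, and that the gain over either constituent is unbounded. After fixing notation (§2), we give a margin bound on the excess error of a new hybrid that holds for every data distribution (§3.1). We prove a similar bound for the mixture of [4] under a dominance condition (§3.2). For dominant labels, both bounds extend to all metric costs. We then show that the $\ln^2k$ requirement of the log loss is real, up to $\ln\ln k$ factors, however the regularisation is tuned (§4.1). Together with a lower bound for the hinge loss (§4.2), this identifies exactly which mixtures work (§4.3).

## 2 Losses

### 2.1 Multiclass and Structured Prediction

Let $D$ be a distribution over $\mathcal X\times\mathcal Y$ with $k=|\mathcal Y|\ge2$. We write $D(x)$ for the conditional distribution of the label, $y^*(x)$ for a most probable label, and $D_{\max}(x)$ for its probability. We call $D$ *dominant* if $D_{\max}(x)\ge1/2$ for all $x$.

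A feature map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^n$ with $\|\phi(x,y)\|\le1$ defines scores $f^w_y(x)=\langle w,\phi(x,y)\rangle$. The predictor $h_w$ returns a label of highest score, chosen from the set of maximisers by a fixed rule.

A *cost* is a metric $\Delta$ on $\mathcal Y$ with values in $[0,1]$, such as the normalised Hamming distance. Unless we say otherwise, it is the 0-1 cost. The *excess error* is
$$\mathcal E(w)=\mathbb E\,\Delta(h_w(x),y)-\inf_h\mathbb E\,\Delta(h(x),y),$$
where $h$ ranges over all predictors. At a given $x$, the excess error of predicting $\hat y$ is at most
$$D_{\max}\,\Delta(\hat y,y^*)\ \text{ for the 0-1 cost},\qquad \Delta(\hat y,y^*)\ \text{ for any cost if }D_{\max}\ge\tfrac12. \tag{1}$$
The first bound is immediate. For the second, the triangle inequality puts the expected cost of $\hat y$ minus that of $y^*$ between $(2D_{\max}-1)\Delta(\hat y,y^*)$ and $\Delta(\hat y,y^*)$. In particular, $y^*$ is optimal.

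Given a loss $\ell$, a constant $\lambda>0$ and $m$ i.i.d. examples, the learner computes
$$\hat w=\arg\min_w\ \frac1m\sum_{i=1}^m\ell(f^w(x_i),y_i)+\frac\lambda2\|w\|^2. \tag{2}$$
Let $L(w)=\mathbb E\,\ell(f^w(x),y)$. We use the standard stability bound [5, Corollary 13.8].

**Lemma 1.** *If the loss is convex and $G$-Lipschitz in $w$, then $\mathbb EL(\hat w)\le L(w)+\frac\lambda2\|w\|^2+\frac{4G^2}{\lambda m}$ for every $w$. In particular, if $G=2$ and $\lambda=6/(B\sqrt m)$, then $\mathbb EL(\hat w)\le L(w)+6B/\sqrt m$ whenever $\|w\|\le B$.*

### 2.2 Probabilistic Models and Margins

A score vector $f$ defines probabilities $p_y=e^{f_y}/\sum_{y'}e^{f_{y'}}$. Let $K(w)$ be the average over $x$ of $\mathrm{KL}(D(x)\|p)$, where $p$ comes from $f^w(x)$. For distributions $q,p$ and any single label $y$,
$$\mathrm{KL}(q\|p)\ge q_y\ln(q_y/p_y)-q_y+p_y, \tag{3}$$
because the divergence is the sum of these non-negative terms over all labels.

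We say that $f$ *has margin* $\rho$ if some label $y^\circ$ satisfies $f_{y^\circ}-f_y\ge\rho\,\Delta(y^\circ,y)$ for all $y$. Let $\mathcal C(\gamma,\rho,\theta)$ be the class of problems $(\phi,D)$, with any $k$ and $n$, for which there is a $w^*$ with $\|w^*\|\le\rho/\gamma$ such that, at every $x$,

- $D(x)$ is the distribution defined by $f^{w^*}(x)$;
- $f^{w^*}(x)$ has margin $\rho$;
- $D_{\max}(x)\ge\theta$.

Thus $\gamma$ is the normalised margin and $\rho$ is the margin in log-probability. With few labels, a large $\rho$ removes the noise. With exponentially many labels it does not. If the correct label is replaced by a uniformly random one with constant probability, then $\rho\approx\ln k$.

### 2.3 The Hybrid Losses

The log loss and the hinge loss with scale $r\ge0$ are
$$\ell_L(f,y)=-\ln p_y,\qquad \ell_H(f,y)=\max_{y'}\,[f_{y'}+r\Delta(y',y)]-f_y .$$
The *mixed hybrid* is $\ell_\alpha=\alpha\ell_L+\beta\ell_H$, where $\alpha\in[0,1]$ and $\beta=1-\alpha$. The loss of [4] is the case $r=1$.

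We introduce the *maximum hybrid*
$$\ell_\vee=\max\{\ell_L,\ell_P\},\qquad \ell_P(f,y)=\max_{y',y''}\frac{f_{y'}+f_{y''}+r\Delta(y',y'')}2-f_y .$$
Equivalently,
$$\ell_\vee(f,y)=\ell_L(f,y)+\Gamma(f),\qquad \Gamma(f)=\Big[\max_{y',y''}\frac{\ln p_{y'}+\ln p_{y''}+r\Delta(y',y'')}2\Big]_+ . \tag{4}$$
The penalty $\Gamma$ does not involve the observed label. This lets the loss demand a margin without being biased by noisy labels.

All these losses are convex in $w$. They are also 2-Lipschitz, since every subgradient is a convex combination of feature vectors minus $\phi(x,y)$. For the 0-1 cost, evaluating $\ell_\vee$ needs the partition function and the two best labels. For the Hamming cost on a chain, it needs the partition function and one Viterbi pass over pairs of states.

For the 0-1 cost, $\ell_P$ is the adversarial loss of Fathony et al. [6] with its maximisation restricted to sets of at most two labels. Other ways of combining likelihood and margin appear in [7], [8].

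The closest earlier guarantees are of three kinds.

- *Margin bounds* [2], [9], [10] control the error by a margin loss. Without noise, the perceptron has a bound free of $k$ [11], whereas some empirical risk minimisers lose a factor $\ln k$ [12].
- *Calibration inequalities* [8], [13], [14], [15] do compare with the Bayes error. They give useful rates when the class contains a near-minimiser of the surrogate risk of small norm. Some assumption on the noise is needed: convex potentials fail on linear classes under random label flips [16], and with three labels such flips already lead to superpolynomial statistical query lower bounds [17].
- *Likelihood bounds* can avoid a polynomial dependence on the sequence length by depending on the dimension [18]. Chen et al. [19] show that the chance of badly underestimating the observed label can be small even when the KL divergence grows with the length. Our use of (3) is in that spirit. Such control does not make the best label the model's first choice, and the hinge term supplies this.

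## 3 Margin Bounds for the Excess Error

### 3.1 The Maximum Hybrid

Let $\mu_\rho(w)$ be the probability over $x$ that $f^w(x)$ does not have margin $\rho$. The following theorem does not assume that the model is correct.

**Theorem 1.** *Let $\rho,\gamma>0$, and let $\hat w$ solve (2) for $\ell_\vee$ with $r=\rho$ and $\lambda=6\gamma/(\rho\sqrt m)$. For the 0-1 cost, every distribution $D$ and every $w$ with $\|w\|\le\rho/\gamma$,*
$$\mathbb E\,\mathcal E(\hat w)\le 2\mu_\rho(w)+\frac{24}{\gamma\sqrt m}+\frac{4\,(K(w)+e^{-\rho/4})}{\rho}.$$
*For any other cost and every dominant $D$, the same bound holds with $1$ in place of $e^{-\rho/4}$.*

The proof shows that every mistake costs an amount proportional to $\rho$, which cancels the factor $\rho$ in Lemma 1. If the model makes $y^*$ very improbable, the log loss pays. Otherwise $y^*$ and the predicted label are both fairly probable, and $\Gamma$ pays.

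*Proof.* Clearly $0\le\Gamma\le\rho/2$. If $f$ has margin $\rho$ at $y^\circ$, the triangle inequality gives
$$\ln p_{y'}+\ln p_{y''}+\rho\Delta(y',y'')\le2\ln p_{y^\circ}\le0,$$
so $\Gamma(f)=0$.

By (4), the risk of $\ell_\vee$ is the conditional entropy of the label plus
$$Q(w)=K(w)+\mathbb E_x\Gamma(f^w(x)).$$
Lemma 1 with $B=\rho/\gamma$ therefore gives
$$\mathbb E\,Q(\hat w)\le K(w)+\frac\rho2\mu_\rho(w)+\frac{6\rho}{\gamma\sqrt m}. \tag{5}$$

Now fix $x$ and a score vector $f$ with prediction $\hat y$, and write $t=D_{\max}(x)$. Take the pair $(\hat y,y^*)$ in (4). Since $p_{\hat y}\ge p_{y^*}$ and $\Gamma\ge0$,
$$\Gamma(f)\ge t\,\Gamma(f)\ge t\ln p_{y^*}+\tfrac12t\rho\,\Delta(\hat y,y^*).$$
By (3), $\mathrm{KL}(D(x)\|p)\ge-t\ln p_{y^*}-t\ln(e/t)$. Adding the two inequalities eliminates $p_{y^*}$:
$$\mathrm{KL}(D(x)\|p)+\Gamma(f)\ \ge\ \tfrac12t\rho\,\Delta(\hat y,y^*)-t\ln(e/t). \tag{6}$$

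For the 0-1 cost, use $t\ln(e/t)\le t\rho/4+e^{-\rho/4}$. This holds because $t\ln(e/t)-t\rho/4$ is maximised at $t=e^{-\rho/4}$. If $\hat y\ne y^*$, then (6) gives
$$t\le\frac4\rho\big(\mathrm{KL}(D(x)\|p)+\Gamma(f)+e^{-\rho/4}\big).$$
By (1), $\mathcal E(\hat w)\le\frac4\rho(Q(\hat w)+e^{-\rho/4})$.

For a general cost and $t\ge1/2$, divide (6) by $t\rho/2$ and use $\ln(e/t)\le2$. By (1), $\mathcal E(\hat w)\le\frac4\rho(Q(\hat w)+1)$. In both cases (5) completes the proof. ∎

The first two terms have the form of an SVM bound, but they bound the excess over the Bayes error. Misspecification enters only as $K(w)/\rho$. When $\rho$ is proportional to the sequence length, a small divergence *per symbol* is enough. The proof also shows that $\mu_\rho$ need not count observations where $\max_yp_y\le e^{-\rho/2}$, since $\Gamma$ vanishes there as well.

**Corollary 1.** *For $m\ge2$, every $\rho>0$ and every problem in $\mathcal C(\gamma,\rho,0)$, the estimator of Theorem 1 satisfies*
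$$\mathbb E\,\mathcal E(\hat w)\le\frac{24(2+\ln m)}{\gamma\sqrt m}.$$
*If $\rho\ge2\ln m$, the numerator can be replaced by $30$. Conversely, for every $\gamma\le1$ and $m$ there is a $\rho$ such that every learner has expected excess error at least $\frac1{13}\min\{1,1/(\gamma\sqrt m)\}$ on some problem in $\mathcal C(\gamma,\rho,\frac12)$.*

*Proof.* We have $K(w^*)=\mu_\rho(w^*)=0$. Also $\gamma\le2$, because $\rho\le2\|w^*\|$. If $\rho\ge2\ln m$, Theorem 1 gives the bound $(24/\gamma+3)/\sqrt m\le30/(\gamma\sqrt m)$.

Suppose $\rho<2\ln m$. At an $x$ with $\hat y\ne y^*$, let $t$ and $t'\le te^{-\rho}$ be the true probabilities of $y^*$ and $\hat y$. The KL divergence dominates $\sum_y(\sqrt{D_y}-\sqrt{p_y})^2$, and $p_{\hat y}\ge p_{y^*}$. Hence
$$\mathrm{KL}(D(x)\|p)\ge\tfrac12(\sqrt t-\sqrt{t'})^2\ge\tfrac12(t-t')\tanh(\rho/4).$$
So $\mathcal E(\hat w)\le2\coth(\rho/4)\,Q(\hat w)$. By (5) and $\rho\coth(\rho/4)\le\rho+4$, the expected excess error is at most $12(\rho+4)/(\gamma\sqrt m)$.

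The converse is Assouad's standard argument. Take $N=\lfloor\gamma^{-2}\rfloor$ equally likely observations and two labels, with $\phi(j,1)=e_j$ and $\phi(j,2)=0$. Let $\rho=\min\{1,\sqrt{N/m}\}$ and draw $w^*$ uniformly from $\{\pm\rho\}^N$. Changing one sign changes the law of the sample by a KL divergence of $(m/N)\rho\tanh(\rho/2)\le1/2$. By Pinsker's inequality, any learner gets each sign wrong with probability at least $1/4$. Its average excess error is thus at least $\frac14\tanh(\rho/2)\ge0.115\rho$. The claim follows from $N\ge1/(2\gamma^2)$. ∎

### 3.2 The Mixed Hybrid

The hinge term of $\ell_\alpha$ does depend on the observed label, so noise pulls on it. The log loss resists this pull provided the best label is probable enough.

**Theorem 2.** *Let $0<\beta\le\theta$, and let $\hat w$ solve (2) for $\ell_\alpha$ with $r=\rho$ and $\lambda=6\gamma/(\rho\sqrt m)$. For the 0-1 cost and every problem in $\mathcal C(\gamma,\rho,\theta)$,*
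$$\mathbb E\,\mathcal E(\hat w)\le\frac{6}{\beta\gamma\sqrt m}+\frac{\beta}{\theta\rho}.$$
*For any other cost and $\theta\ge1/2$, twice this bound holds.*

The argument compares two rates. Lowering $\ln p_{y^*}$ saves $\beta$ per unit in the hinge term, and eventually costs $D_{\max}$ per unit in the log loss.

*Proof.* Write $\ell_\alpha=\ell_L+\beta G$, where
$$G(f,y)=\max_{y'}\,[\ln p_{y'}+\rho\Delta(y',y)].$$
Fix $x$ and let $f^*=f^{w^*}(x)$ and $t=D_{\max}(x)$. The margin of $f^*$ and the triangle inequality give
$$G(f^*,y)\le\ln t+\rho\Delta(y^*,y).$$

Let $f$ be any score vector, with prediction $\hat y$, and put $s=\ln(t/p_{y^*})$. In $G(f,y)$ choose $y'=y^*$ when $y\ne y^*$, and $y'=\hat y$ when $y=y^*$. This gives
$$\mathbb E_y[G(f,y)-G(f^*,y)]\ge-s+t\rho\,\Delta(\hat y,y^*).$$

Next, with $\tau=\beta/t\le1$, inequality (3) gives
$$\mathrm{KL}(D(x)\|p)-\beta s\ \ge\ t\,\big[(1-\tau)s-1+e^{-s}\big]\ \ge\ -t\tau^2\ \ge\ -\beta^2/\theta. \tag{7}$$
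The middle step is clear for $\tau=1$. For $\tau<1$, the minimum of the bracket over $s$ is $-\tau-(1-\tau)\ln(1-\tau)\ge-\tau^2$.

Combining these inequalities and averaging over $x$,
$$L(w)-L(w^*)\ge\beta\rho\,\mathbb E_x\big[D_{\max}\,\Delta(h_w(x),y^*)\big]-\beta^2/\theta$$
for every $w$. Lemma 1 with $B=\rho/\gamma$, followed by (1), completes the proof. ∎

The best $\beta$ in this bound is positive and decreases like $m^{-1/4}$. This agrees with the report in [4] that validation selects $\alpha$ close to one.

The unit scale used in [4] also suffices if one trains by stochastic subgradient descent.

**Proposition 1.** *Let $r=1$ and $0<\beta\le\theta$. Starting from zero, make one pass of subgradient descent on $\ell_\alpha$ with step size $B/(2\sqrt m)$, projecting onto the ball of radius $B=\rho/\gamma$. On every problem in $\mathcal C(\gamma,\rho,\theta)$, a uniformly chosen one of the first $m$ iterates has expected excess error at most $2/(\beta\gamma\sqrt m)+2/\rho$.*

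*Proof.* The iterates $w_i$ and subgradients $g_i$ satisfy the standard regret bound $\sum_i\langle g_i,w_i-w^*\rangle\le2B\sqrt m$ [5, Chapter 14].

Condition on $w_i$ and $x_i$, keep the notation above, and put $Z_y=\ln(p_y/D_y)$. The vector $Z$ differs from $f-f^*$ by a constant. In expectation over the label $y$, the log loss contributes $\langle p-D,Z\rangle\ge\mathrm{KL}(D\|p)$ to the inner product. The hinge loss contributes
$$\mathbb E[Z_{y'}-Z_y]=\mathbb EZ_{y'}+\mathrm{KL}(D\|p),$$
where $y'$ attains the maximum in $\ell_H(f,y)$.

Since $f_{y'}\ge f_{y^*}-1$, we have $Z_{y'}\ge-s-1+\rho\Delta(y',y^*)$. Moreover, $y'\ne y^*$ whenever $y=y^*\ne\hat y$. By (7), the conditional expectation of $\langle g_i,w_i-w^*\rangle$ is at least $\beta\rho t\,\Delta(\hat y,y^*)-2\beta$. Summing over $i$ and applying (1) gives the claim. ∎

## 4 The Constituent Losses

### 4.1 The Log Loss

One might suspect that the log loss already obeys a margin bound and only its analysis is loose. The next theorem rules this out.

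**Theorem 3.** *Let $\theta\in[0.9,1)$ and $\delta=(1-\theta)/64$. There is an $m_0$ such that, for all sufficiently large $k$, some problem in $\mathcal C(\delta/4,\ \delta\ln k,\ \theta)$ with $k$ labels has the following property. If*
$$m_0\le m\le\Big(\frac{\delta\ln k}{12\ln\ln k}\Big)^2,$$
*then, with probability at least $0.99$, the solutions of (2) for the log loss have error at least $0.99$ for all $\lambda>0$ simultaneously. The Bayes error is at most $1-\theta$.*

The construction has a target label, many noise labels, many "near" labels and one decoy. The true model suppresses the near labels through a feature too weak to be learnt from $m$ examples. In the fitted model they jointly outweigh the target, so the likelihood barely notices whether the decoy is above the target. Weak regularisation does not help, because it is cheaper to fit each training label with coordinates private to its observation. Such coordinates act as slack variables, as in [20].

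*Proof.* **The problem.** Put $M=\ln k$, $\eta=32\delta$ and $\zeta=6(\ln M)/M$. The bound on $m$ says that
$$\zeta^2m\le\delta^2/4. \tag{8}$$
Let $x$ be uniform on a set of $\lceil M^5\rceil$ observations. The parameter has three shared coordinates $a,b,c$ and two coordinates $u_x,v_x$ for each $x$. The labels form four groups.

| Group | Number of labels | Score of each label at $x$ |
|---|---|---|
| 0 (target) | $1$ | $u_x$ |
| 1 (noise) | $k_1=k-k_2-2$ | $v_x-a$ |
| 2 (near) | $k_2=\lceil k^\delta M^3\rceil$ | $-\delta a-\zeta b$ |
| 3 (decoy) | $1$ | $b-c$ |

The true parameter has $a=M+\ln(1/\eta)$, $b=M$, $c=2M$ and all $u_x=v_x=0$. Its margin is at least $\delta M$, and for large $k$ its norm is at most $2.5M$.

The features have norm at most $\sqrt2$. Dividing them by $\sqrt2$ and multiplying the parameter by $\sqrt2$ gives norm at most $4M$, as required. This rescaling only changes $\lambda$, so we work with the table as it stands.

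Under the true parameter, the unnormalised weights of the four groups are $1$, $\eta k_1/k$, at most $2M^{-3}$, and $1/k$. For large $k$, the target therefore has probability at least $1-2\eta=\theta$, and the noise group has probability at least $\eta/2=16\delta$.

Let $\nu$ be the fraction of noise labels in the sample. If $m_0$ and $k$ are large, then with probability at least $0.99$:

- the training observations are distinct;
- every training label is in group 0 or 1;
- $8\delta\le\nu<1$.

Indeed, since $m\le M^2$, the first two statements fail with probability $O(1/M)$. The third follows from Hoeffding's inequality. Fix such a sample and any $\lambda>0$, and put $\kappa=\lambda m$.

**Optimality conditions.** From now on, coordinates refer to $\hat w$. Private coordinates of unseen observations are zero. Given $(a,b,c)$, the private coordinates of a training observation minimise a strictly convex function that depends only on the group of its label. So they take common values within each of the two groups.

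At training observations labelled by the target, write $u_x=u$ and $v_x=-v$, and let $p_j$ be the fitted probability of group $j$. At those labelled by noise, write $v_x=v'$, and let $q_j$ be the fitted probability of group $j$. Put $R_j=(1-\nu)p_j+\nu q_j$. Setting the gradient of (2) to zero gives
$$\kappa u=1-p_0,\qquad \kappa v=p_1,\qquad \kappa v'=1-q_1, \tag{9}$$
$$\lambda a=\delta R_2+(1-\nu)p_1-\nu(1-q_1),\qquad \lambda b=\zeta R_2-R_3,\qquad \lambda c=R_3. \tag{10}$$

Let
$$g_1=\ln k_1-a,\qquad g_2=\ln k_2-\delta a-\zeta b$$
be the logarithms of the weights of groups 1 and 2 at an unseen observation. Put $P=p_2/\kappa>0$ and $z=\zeta^2R_2/\lambda$. By (10), $\zeta b\le z$. Since $g_1\le M-a$, it follows that
$$g_2\ge\delta g_1+3\ln M-z. \tag{11}$$

Suppose, for a contradiction, that the target has a highest score at unseen observations. Then $a\ge0$ and $b\le c$.

**Consequence of $b\le c$.** Groups 2 and 3 have no private coordinates, so $R_3=R_2e^{b-c-g_2}\le R_2e^{-g_2}$. By (10), $b\le c$ also means $\zeta R_2\le2R_3$. Hence $g_2\le\ln(2/\zeta)\le\ln M$.

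By (11), both $\delta g_1$ and $\delta(g_1-g_2)$ are then at most $z-2\ln M$. Since $2\ln M\ge\delta\ln(1/\delta)$,
$$g_1\le z/\delta,\qquad g_1-g_2\le z/\delta+\ln\delta. \tag{12}$$

**Consequence of $a\ge0$.** Since $q_2\le1-q_1$, equation (9) gives $R_2/\kappa\le P+\nu v'$. Dividing the first equation of (10) by $\kappa$ yields $\nu v'\le\delta(P+\nu v')+v$. Using (8) and $z=\zeta^2mR_2/\kappa$, we obtain
$$\nu v'\le2(v+\delta P),\qquad z\le\frac{\delta^2}4(P+\nu v')\le\frac{\delta^2}2(P+v). \tag{13}$$

**The contradiction.** We first show that $v\le\delta P$. Otherwise $P+v\le2v/\delta$, so (13) gives $z\le\delta v$. Then (12) gives
$$\frac vP=\frac{p_1}{p_2}=e^{g_1-v-g_2}\le\delta e^{z/\delta-v}\le\delta,$$
contrary to $v>\delta P$.

Substituting $v\le\delta P$ into (13), and using (12) and $\nu\ge8\delta$, we get
$$g_1\le\delta P,\qquad v'\le P/2.$$
The second inequality says that $1-q_1\le p_2/2$. In particular $q_1\ge1/2$ and $q_2\le p_2/2$, so
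$$e^{g_2-g_1-v'}=\frac{q_2}{q_1}\le p_2\le\frac{p_2}{p_0}=e^{g_2-u}.$$
Thus $u\le g_1+v'\le(\delta+\frac12)P<P$. But (9) gives $u\ge p_2/\kappa=P$, a contradiction.

So at every unseen observation the prediction is a label other than the target, and its true probability is at most $k^{-\delta}$. The error is at least $(1-m/M^5)(1-k^{-\delta})\ge0.99$. ∎

Because the conclusion holds for all $\lambda$ at once, validation cannot repair it.

The example also applies to the Hamming cost. Code the four groups as strings of length $\lceil\log_2k\rceil$ over disjoint alphabets. Every other label is then at distance one from the target, and the excess cost at an unseen observation is at least $2\theta-1$.

The exponent 2 in Theorem 3 cannot be improved.

**Proposition 2.** *For fixed $\gamma,\epsilon>0$, the log loss with a suitable $\lambda$ reaches expected excess error $\epsilon$ on every $k$-label problem in $\mathcal C(\gamma,\rho,0)$ from $O(\ln^2k)$ examples, uniformly in $\rho$.*

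*Proof.* Let $m\ge2$, $\Lambda=\ln(km)$ and $w=\min\{1,\Lambda/\rho\}\,w^*$, so that $\|w\|\le\Lambda/\gamma$. If $\rho\le\Lambda$, then $K(w)=0$. Otherwise every gap $d_y=f^*_{y^*}-f^*_y$ with $y\ne y^*$ is at least $\Lambda$, even after scaling. The conditional log loss of $w$ is then at most
$$\sum_{y\ne y^*}\big(e^{-\Lambda}+d_ye^{-d_y}\big)\le(1+\Lambda)/m.$$
In both cases Lemma 1 gives $\mathbb EK(\hat w)\le(1+\Lambda)/m+6\Lambda/(\gamma\sqrt m)$. The excess error at $x$ is at most $\|D(x)-p\|_1$, so Pinsker's inequality gives $\mathbb E\,\mathcal E(\hat w)\le\sqrt{2\,\mathbb EK(\hat w)}$. ∎

### 4.2 The Hinge Loss

Too much weight on the hinge loss causes a failure that more data does not remove. The case $\beta=1$ below is the SVM, which fails for every $\theta<1$.

**Theorem 4.** *Let $0<\theta<\beta\le1$ and $\gamma=(\beta-\theta)/4$. For all sufficiently large $k$ there is a $k$-label problem in $\mathcal C(\gamma,\rho,\theta)$, with $\rho=\gamma\ln k+O(1)$, that has the following property. With probability at least $1-e^{-2m\gamma^2}$, the solutions of (2) for $\ell_\alpha$ have excess error at least $\theta(1-e^{-\rho})$ for all $r\ge0$ and $\lambda>0$ simultaneously.*

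As in [16], the noisy labels exert more leverage than the correct ones.

*Proof.* Take one observation, $n=1$ and scores $f_y=-wd_y$. Here $d_{y^*}=0$, one label has $d_y=\gamma$, and all others have $d_y=1$. Name the labels so that a tie among all of them is not resolved in favour of $y^*$.

Choose $w^*>0$ so that $y^*$ has probability exactly $\theta$. Then $w^*=\ln k+O(1)$, and the margin is $\rho=\gamma w^*$. For large $k$ we have $\mathbb Ed_y\ge1-\theta-\gamma$. By Hoeffding's inequality, the sample mean $\bar d$ is at least $1-\theta-2\gamma$ with the stated probability.

On $w>0$, the log loss of label $y$ has slope at least $d_y-1$. The hinge loss equals $r+wd_y$ for $y\ne y^*$ and $[r-\gamma w]_+$ for $y^*$, so its slope is at least $d_y-\gamma$. The objective in (2) therefore has slope at least
$$\bar d-\alpha-\beta\gamma\ \ge\ \beta-\theta-3\gamma\ >\ 0 .$$
Hence $\hat w\le0$ and the prediction is not $y^*$. Every other label has probability at most $\theta e^{-\rho}$. ∎

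### 4.3 Which Mixtures Work

Call $\ell_\alpha$ *margin consistent at level* $\theta$ if the following holds for all $\gamma,\epsilon>0$. There is an $N$ such that, for all $m,\rho\ge N$ and every problem in $\mathcal C(\gamma,\rho,\theta)$, some choice of $r$ and $\lambda$ in (2) gives expected excess error at most $\epsilon$.

Unlike Fisher consistency, this notion concerns parametric models and is uniform in the number of labels.

**Corollary 2.** *For $\theta\in(0,1)$, the loss $\ell_\alpha$ is margin consistent at level $\theta$ if and only if*
$$1-\theta\le\alpha<1 .$$

*Proof.* Theorem 2 gives sufficiency. Theorem 4 excludes $\alpha<1-\theta$. Theorem 3, applied at level $\max\{\theta,0.9\}$, excludes $\alpha=1$. In both lower bounds, $m$ and $\rho$ can be made arbitrarily large. ∎

The two failures can occur on the same data.

**Corollary 3.** *There are constants $c_0,m_0>0$ such that, for all large $k$, some $k$-label CRF with $D_{\max}\ge0.9$ has the following properties whenever $m_0\le m\le c_0(\ln k/\ln\ln k)^2$.*

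- *With probability at least $0.9$, the log loss and the hinge loss both have excess error at least $0.4$, for all $r$ and $\lambda$.*
- *With suitable $r$ and $\lambda$, both $\ell_{1/2}$ and $\ell_\vee$ have expected excess error $O(1/\sqrt m)$.*

*Proof.* Take the problems of Theorems 3 and 4 with $\theta=0.9$ and $\beta=1$. Give them disjoint observations and disjoint coordinates, and mix them equally. The objective (2) splits into one objective for each problem, with rescaled values of $\lambda$. For large $m_0$, both problems receive at least $m/4$ examples with probability at least $0.99$. The log loss then fails on one half of the distribution and the hinge loss on the other.

The mixture has a constant normalised margin, with $\rho$ of order $\ln k$. Since $1/\rho=O(1/\sqrt m)$ in the stated range, Theorems 1 and 2 give the upper bounds. ∎

## 5 Conclusion and Discussion

Combining likelihood and margin can change the sample complexity of structured prediction. For a correctly specified CRF with a constant margin, regularised maximum likelihood may need a number of examples nearly quadratic in the length of the output, and the SVM may never succeed. A hybrid needs a number that does not depend on the length.

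The two terms do different jobs. The log loss accounts for the noise and keeps the best label from becoming very improbable. The hinge term then makes it expensive for any other label to overtake it.

Dominance, which governs pointwise consistency in [4], reappears here as the exact condition $1-\alpha\le D_{\max}$. For the 0-1 cost, the maximum hybrid needs no such condition.

### 5.1 Future Work

The lower bounds of §4 concern the regularised minimiser (2). They do not cover every algorithm that uses the log loss, and it would be useful to know whether gradient noise can stand in for the hinge term.

Corollary 1 is optimal in the worst case over $\rho$, and we do not claim optimality for each fixed $\rho$. In particular, we do not know whether a tractable convex loss can reach the noiseless rate $1/(\gamma^2m)$ when $\rho$ is large.

Finally, our bounds for general costs assume dominance. Without it, the Bayes prediction need not be the most probable label, and a different notion of margin seems necessary.

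## References

[1] J. Lafferty, A. McCallum and F. Pereira. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. *ICML*, 2001.

[2] B. Taskar, C. Guestrin and D. Koller. Max-margin Markov networks. *NIPS*, 2003.

[3] I. Tsochantaridis, T. Joachims, T. Hofmann and Y. Altun. Large margin methods for structured and interdependent output variables. *JMLR*, 6:1453–1484, 2005.

[4] Q. Shi, M. Reid, T. Caetano, A. van den Hengel and Z. Wang. A hybrid loss for multiclass and structured prediction. arXiv:1402.1921, 2014.

[5] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[6] R. Fathony, A. Liu, K. Asif and B. Ziebart. Adversarial multiclass classification: A risk minimization perspective. *NIPS*, 2016.

[7] K. Gimpel and N. A. Smith. Softmax-margin CRFs: Training log-linear models with cost functions. *NAACL-HLT*, 2010.

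[8] Y. Cao, H. Bao, L. Feng and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.

[9] D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.

[10] C. Cortes, V. Kuznetsov, M. Mohri and S. Yang. Structured prediction theory based on factor graph complexity. *NIPS*, 2016.

[11] M. Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. *EMNLP*, 2002.

[12] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[13] A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NIPS*, 2017.

[14] A. Nowak-Vila, F. Bach and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

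[15] M. Mohri and Y. Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

[16] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

[17] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. *ICML*, 2025.

[18] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.

[19] F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. T. Ash, A. Krishnamurthy and D. J. Foster. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.

[20] Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37:277–296, 1999.
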